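# Cycle Relaxations Keep Their Integrality Gaps after Exponentially Many Chvátal-Gomory Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many cutting planes, of unrestricted rank, are needed to improve an integrality gap. For the odd-cycle relaxation of maximum cut, the gap stays above $2-\epsilon$ after any $2^{n^\gamma}$ Chvátal-Gomory or split cuts, where $\gamma=\gamma(\epsilon)>0$. The cuts may be chosen for the instance, and the bound extends to branch-and-cut with branching coefficients of at most $n^\gamma$ bits. We prove an analogous bound for the cycle relaxation of unique games. For the path relaxations of multicut and of sparsest cut with general demands, a gap of $\Omega(\log n/\log\log n)$ survives quasi-polynomially many cuts. In contrast, polynomially many Chvátal-Gomory cuts on the metric polytope, which has a variable for every pair of vertices, match the Goemans-Williamson bound up to any fixed error. The lower bounds do not cover relaxations with variables for vertex labels.

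## 1 Introduction

A linear relaxation with a large integrality gap can be strengthened by generating cuts. Negative results about this approach usually bound the *rank* of the cuts. Singh and Talwar [31] showed that the gaps of standard relaxations of maximum cut, unique games and vertex cover survive $n^\gamma$ rounds of Chvátal-Gomory (CG) rounding. Their aim was to delimit a class of linear programs that an algorithm designer need not try.

A rank bound does only part of this job. A cutting plane algorithm adds cuts one at a time and pays for their number. Polynomially many cuts can have enormous rank, and short derivations of large rank are powerful: quasi-polynomially many CG cuts refute any unsatisfiable system of parity constraints [11]. So one would like to know whether a gap survives every *short sequence* of cuts, however deep and however well chosen. We answer this for relaxations that forbid cycles. We also show that the answer for maximum cut changes completely when variables for non-adjacent pairs are added.

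Let $Q\subseteq[0,1]^E$ be a polytope. An inequality $a^Tx\le b$ with $a,b$ integral is a *CG cut* for $Q$ if $a^Tx<b+1$ on $Q$. More generally, we call an inequality an *$h$-cut* for $Q$ if there are $h$ inequalities valid for $Q$, with arbitrary real coefficients, that together imply it on $\{0,1\}^E$ (compare [4]). CG cuts are 1-cuts. Suppose an inequality is valid for $Q\cap D_i$ for each of $h$ polyhedra $D_i$ that cover the $0/1$ points. By Farkas' lemma it follows on each $D_i$ from one inequality valid for $Q$, so it is an $h$-cut. In particular, split cuts are 2-cuts.

An *$h$-proof* of $w^Tx\le\beta$ from $Q$ is a rooted tree with a polytope at each node and $Q$ at the root, subject to the following rules.

- A node with one child adds an $h$-cut.
- A node with two children adds $a^Tx\le b$ to one and $a^Tx\ge b+1$ to the other, where $a,b$ are integral and $\|a\|_\infty\le2^h$.
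- At every leaf, $w^Tx\le\beta$ is valid.

Its *size* is the number of nodes. A sequence of cuts is a proof without branching. We write $x(F)=\sum_{e\in F}x_e$, and logarithms are to base two.

### 1.1 Our Contributions and Results

Our main result concerns the odd-cycle relaxation of maximum cut (Figure 2).

**Theorem 1.1** *For every $\epsilon>0$ there is a $\gamma>0$ such that the following holds for all large $n$, with $h=\lceil n^\gamma\rceil$. There is a bounded-degree graph on $n$ vertices whose maximum cut has at most $(\frac12+\epsilon)|E|$ edges, but every $h$-proof of $x(E)\le(1-\epsilon)|E|$ from the odd-cycle relaxation has size more than $2^h$.*

Thus no sequence of fewer than $2^{n^\gamma}$ CG or split cuts improves the trivial factor 2. The bound is not caused by the exponential number of odd cycles. It also holds for a subsystem of polynomial size whose integer optimum is at most $(\frac12+\epsilon)|E|$.

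For nonnegative weights, the metric polytope (Figure 1) gives the same bound as the odd-cycle relaxation; see [26]. With cuts it behaves very differently.

**Theorem 1.2** *Let $w^Tx\le\beta$ be valid for the Goemans-Williamson relaxation with triangle inequalities on $n$ vertices, and let $0<\delta<1$. Starting from the metric polytope, some sequence of $\mathrm{poly}(n/\delta)$ CG cuts makes $w^Tx\le\beta+\delta\|w\|_1$ valid. In particular, for nonnegative weights, polynomially many CG cuts reduce the gap for maximum cut below $1.14$.*

Singh and Talwar asked whether procedures that fail separately can succeed in combination. Theorems 1.1 and 1.2 give a positive answer when the procedures are lifting to the metric polytope and adding CG cuts, and cuts are counted by number.

Theorem 1.1 comes from a general statement, Theorem 3.1: on a locally sparse graph, short proofs cannot show that an *acyclic* edge set must miss a noticeable fraction of the edges. It has two further consequences.

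**Theorem 1.3** *For every $\epsilon>0$ and $q\ge2$ there is a $\gamma>0$ such that the following holds for all large $n$, with $h=\lceil n^\gamma\rceil$. There is a unique game with $n$ vertices and $q$ labels whose value is at most $\frac1q+\epsilon$, but every $h$-proof of $x(E)\le(1-\epsilon)|E|$ from its cycle relaxation (Section 5.1) has size more than $2^h$.*

**Theorem 1.4** *There is a $\gamma>0$ such that for all large $n$ there are bounded-degree instances of multicut, and of sparsest cut with general demands, on $2n$ vertices, whose path relaxations (Figure 3) have the following properties.*

*(a) If $2\log n\le h\le n^\gamma$, any lower bound with an $h$-proof of size at most $2^h$ is smaller than the optimum by a factor $\Omega(\log n/\log h)$.*

*(b) After $\sqrt n/\log n$ rounds of CG rounding, the gap is $\Omega(\log n)$.*

The gaps of these relaxations are $O(\log n)$ [14, 25]. Sparsest cut is the other case raised in [31]. Part (b) is a direct use of the argument given there, while part (a) needs the new method.

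All our lower bounds are for relaxations without vertex-label variables. We do not prove size bounds for the vertex-variable programs of [31], nor for vertex cover.

### 1.2 Related Work

Rank bounds for approximation appear in [5, 3, 31], and fixed-rank closures of packing problems are characterized in [10]. Our instances are the locally sparse random graphs used for lift-and-project gaps in [1, 7]. The LP size bounds of [6, 24] concern a polytope fixed before the objective is known, so they do not apply to cuts chosen for the instance. Exponential bounds for exact optimization appear in [8, 9].

Size bounds for cutting plane refutations are known through interpolation [27, 19], for random formulas of logarithmic width [12, 21, 32], for lifted formulas [13, 16], and recently for clique formulas [28] and for stronger inference rules [30]. Fleming et al. [11] transfer such bounds to branch-and-cut with small coefficients. We know of no earlier superpolynomial bound on the number of cuts, of unrestricted rank, needed to beat the gaps above.

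Several ingredients of our proof have precedents. Discarding a few inputs at every line is the bottleneck counting of [19, 13, 32], and many players are used in [16]. Our scans are a variant of the density-restoring partitions of [17], and our minimax step resembles the hard-core lemma [22]. Randomized communication is a standard tool for *tree-like* cutting plane proofs [23]. The new step is a way to reset the communication cost after every line, which allows lines to be reused.

Theorem 1.2 rests on Schrijver's lifting of cuts from faces [29], used in a similar way in [8, 11]. Simulations of case analysis in related proof systems appear in [18, 20].

## 2 Maximum Cut over the Metric Polytope

Figure 1 gives the metric polytope on $n\ge3$ vertices. Let $X$ be the symmetric matrix with $X_{uv}=1-2x_{uv}$ and $X_{vv}=1$. The semidefinite relaxation adds the constraint $X\succeq0$.

$$
\begin{array}{ll}
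x_{uv}\le x_{us}+x_{sv},\qquad x_{uv}+x_{us}+x_{sv}\le2 & \forall\text{ distinct }u,v,s\\
0\le x_{uv}\le1 & \forall\text{ distinct }u,v
\end{array}
$$

Figure 1: The metric polytope

An *integral form* is an affine function with integer coefficients.

**Lemma 2.1** *Let $f$ be an integral form and $e$ an integer, with $f\ge e$ on a polytope $Q$. If $s$ CG cuts make the face $Q\cap\{f=e\}$ empty, then $s+1$ CG cuts make $f\ge e+1$ valid for $Q$.*

**Proof:** Let $a^Tx\le b$ be a CG cut for the face. For a large integer $K$, we have $a^Tx-K(f-e)<b+1$ at every vertex of $Q$. So $a^Tx-K(f-e)\le b$ is a CG cut for $Q$, and it agrees with the given cut on the face. Lift the $s$ cuts in turn. Then $f>e$ on what remains, so $f\ge e+1$ is a CG cut. □

**Lemma 2.2** *Let $b\in\mathbb Z^n$ with $\|b\|_1\le B$, where $B\geq1$ is an integer. Starting from the metric polytope, $O(nB^4)$ CG cuts make $b^TXb\ge0$ valid.*

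**Proof:** Put $f=b^TXb$ and $r_v=(Xb)_v$. These are integral forms with $|f|\le B^2$ and $|r_v|\le B$. By Lemma 2.1 it suffices to empty the faces $\{f=e\}$ for $e=-B^2,\dots,-1$ in turn. By the same lemma, each of these is emptied by emptying its faces $\{r_1=\tau\}$ for $\tau=-B,\dots,B$ in turn.

Fix $e$ and $\tau$. For $v\ne1$ let $g_v=r_v-\tau X_{1v}$, so $|g_v|\le2B$. If $x_{1v}=0$, the triangle inequalities force $X_{uv}=X_{u1}$ for all $u$. If $x_{1v}=1$, they force $X_{uv}=-X_{u1}$. In both cases $g_v=0$.

Hence $0<x_{1v}<1$ on any face where $g_v$ is a nonzero constant, and the single cut $x_{1v}\le0$ empties such a face. By Lemma 2.1, $8B$ cuts make $g_v=0$ valid. Once this is done for all $v$,

$$f=\sum_vb_vr_v=\tau\sum_vb_vX_{1v}=\tau^2\ge0>e,$$

so the face is empty. There are $O(B^3)$ pairs $(e,\tau)$, and each costs $O(nB)$ cuts. □

**Proof of Theorem 1.2:** We may assume that $\|w\|_1=1$ and that $\beta$ is the semidefinite optimum. The point $x=\frac12\mathbf1$, where $X=I$, is strictly feasible. By duality there is a $Y\succeq0$ with $w^Tx+\langle Y,X\rangle\le\beta$ on the metric polytope. Evaluating at $X=I$ gives $\operatorname{tr}Y\le1$. So $Y=\sum_{i=1}^ny_iy_i^T$ with $\|y_i\|_1\le\sqrt n$.

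Let $K=\lceil2n^3/\delta\rceil$, and obtain $b_i$ by rounding $Ky_i$ towards zero. Since $|X_{uv}|\le1$,

$$|y_i^TXy_i-K^{-2}b_i^TXb_i|\le2n^{3/2}/K\le\delta/n.$$

Apply Lemma 2.2 to each $b_i$. Then $\langle Y,X\rangle\ge-\delta$, which proves the first claim. The second follows because the semidefinite gap is below $1.139$ [15] and the maximum cut has weight at least $\|w\|_1/2$. □

## 3 Integrality Gaps for Cycle Relaxations

Let $G=(V,E)$ be a simple graph. We identify $x\in\{0,1\}^E$ with a set of edges. The *cycle rank* of a graph is the dimension of its cycle space. Call $G$ *$(L,N)$-sparse* if every subgraph with $m\le N$ edges has cycle rank at most $m/L$.

A *cycle relaxation* (with parameter $h$) is a polytope described by $0\le x\le1$ and inequalities of two kinds:

1. $x(F)\le|F|-1$, where $F\subseteq E$ contains a cycle;
2. inequalities in at most $h$ variables that hold for every forest.

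**Theorem 3.1** *There is a constant $h_0$ for which the following holds. Let $0<\epsilon<\frac14$, let $E$ be partitioned into $k\ge2$ matchings, and let $h\ge\max\{h_0,k,1/\epsilon,\log|E|\}$ be an integer. Suppose $G$ is $(L,h^{16})$-sparse with $L\ge1000k^2\epsilon^{-1}\log h$. If $w\ge0$ and $\beta<(1-4\epsilon)w(E)$, then every $h$-proof of $w^Tx\le\beta$ from a cycle relaxation has size more than $2^h$.*

In outline, we give each matching to a player, and the players try to find a cycle in a random dense edge set. We show that this needs much communication. If the input violates an initial inequality, however, the task is easy. A cut inherits a protocol from its premises, at up to $h$ times the cost. The main point is that the cost can then be restored to its old value, after discarding an exponentially small fraction of each player's inputs. A short proof would therefore give a cheap protocol for most inputs.

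### 3.1 Proof of Theorem 3.1

Numerical estimates below hold for $h_0$ large. Put

$$\theta=h^{-50},\qquad M=h^{51},\qquad t=\lceil103k\epsilon^{-1}\log h\rceil,\qquad \ell=2kt.$$

Then $t\le h^3$, $\ell\le2h^4$, $L\ge4\ell$, and

$$\epsilon t/k\ge2\log(M+1)+3.\tag{1}$$

By sparsity, every cycle of $G$ has more than $2\ell$ edges.

Let $E_1,\dots,E_k$ be the matchings. Player $j$ sees $x_j=x\cap E_j$. In a *protocol* the players write bits on a common blackboard and finally may name a cycle. Protocols are deterministic unless we say otherwise. The *cost* is the maximum number of bits written. A protocol *succeeds* on $x$ if it names a cycle contained in $x$.

Let $\mu$ include each edge independently with probability $1-\epsilon$. For a measure $\nu$ on $\{0,1\}^E$, let $\nu_j$ be its marginal on $E_j$. We use the following notions.

- A distribution $\nu$ is *$D$-dense* if $\nu_j\le2^D\mu_j$ pointwise for all $j$.
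- It is *$\eta$-spread outside $F$* if $\Pr_\nu[T\subseteq x]\le\eta$ for every $j$ and every $T\subseteq E_j\setminus F$ with $|T|=t$.
- A pair $(Z,O)$ of edge sets is *safe* if every cycle disjoint from $O$ has more than $\ell$ edges outside $Z$.
- A distribution is *regular* if it is a product over the players, is $h^5$-dense, and for some safe pair $(Z,O)$ with $|Z|\le h^7$ it is $2k\theta$-spread outside $Z$ and supported on sets disjoint from $O$.
- A set $X\subseteq\{0,1\}^E$ is *simple* if it is defined by one strict real linear inequality and at most $h$ integer linear inequalities whose coefficients have absolute value at most $2^h$.

**Lemma 3.2** *Under a regular distribution, every protocol of cost at most $h^8$ succeeds with probability less than $\frac14$.*

**Lemma 3.3** *Let $X$ be simple and $U=U_1\times\dots\times U_k$. Suppose no regular distribution is supported on $X\cap U$. Then for every $h^2$-dense distribution $\nu$ supported on $X\cap U$, some protocol of cost at most $h^6$ succeeds with probability more than $\frac12$.*

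Let $U^0_j=\{x_j:w(E_j\setminus x_j)\le4\epsilon w(E_j)\}$ and $U^0=\prod_jU_j^0$. Markov's inequality gives $\mu_j(U_j^0)\ge\frac34$. Call a set $X$ *trivial* if some protocol of cost at most $h^6$ succeeds on all of $X\cap U^0$.

**Lemma 3.4** *Suppose $w^Tx\le\beta$ has an $h$-proof of size at most $2^h$. Then there is a list of at most $2^{3h}$ sets, ending with $\{0,1\}^E$, in which every set is either trivial, or simple and contained in the union of at most $h$ earlier sets.*

We first deduce the theorem from these lemmas.

**Proof of Theorem 3.1:** Suppose a proof of size at most $2^h$ exists, and take the list from Lemma 3.4. We go through it in order while shrinking a product set $U$, initially $U^0$. Call $X$ *easy* if some public-coin randomized protocol of cost at most $h^6$ succeeds with probability at least $\frac12$ on every point of $X\cap U$. Trivial sets are easy, and easy sets stay easy when $U$ shrinks. We show how to make the next set $X$ easy while each $U_j$ loses $\mu_j$-measure less than $2^{-h^2}$.

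We may assume that $X$ is simple and covered by at most $h$ easy sets. Run their protocols one after another, and check each named cycle with $k$ bits. This costs at most $h(h^6+k)\le h^8$, and succeeds with probability at least $\frac12$ on every point of $X\cap U$. By Lemma 3.2, no regular distribution is supported on $X\cap U$. So Lemma 3.3 applies.

Call a nonnegative measure on $X\cap U$ *hard* if every protocol of cost at most $h^6$ succeeds on at most half of its mass. Hard measures form a polyhedral cone. Among those with $\sigma_j\le\mu_j$ for all $j$, choose $\sigma$ of maximum mass. This mass is less than $2^{-h^2}$, since otherwise normalizing $\sigma$ would contradict Lemma 3.3.

Delete from each $U_j$ the points where $\sigma_j(x_j)=\mu_j(x_j)$. Their $\mu_j$-measure is at most the mass of $\sigma$. The new $X\cap U$ supports no nonzero hard measure, because a small multiple of one could be added to $\sigma$. So every distribution on the new $X\cap U$ has a protocol of cost at most $h^6$ that succeeds with probability more than $\frac12$. By the minimax theorem, $X$ is now easy.

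At the end $\{0,1\}^E$ is easy, and $\mu_j(U_j)\ge\frac34-2^{3h-h^2}\ge\frac12$. Let $\lambda$ be $\mu$ conditioned on $U$. It is a 1-dense product distribution. It is $\theta$-spread outside $\emptyset$, since $2(1-\epsilon)^t\le\theta$, and $(\emptyset,\emptyset)$ is safe. Thus $\lambda$ is regular, which contradicts Lemma 3.2. □

**Proof of Lemma 3.4:** The set of points violating an initial inequality is trivial. For an inequality of the first kind, the players name a cycle in $F$. For one of the second kind, they reveal $x$ on its support, and the revealed edges must contain a cycle. The set $\{x:w^Tx\le\beta\}$ is also trivial, since it misses $U^0$.

At each branching node, call the edge to the smaller subtree *light*, breaking ties arbitrarily. A path from the root has at most $h$ light edges. Let $A_v$ be the set of $0/1$ points that satisfy the branching inequalities on the light edges above the node $v$. For an inequality $g$, let $A_v[g]$ be the set of points of $A_v$ that violate $g$. Both $A_v$ and $A_v[g]$ are simple.

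We prove the following by induction from the leaves. *If $A_v[g]$ is empty or contained in a listed set for every inequality $g$ added above $v$, then the list can be extended to end with $A_v$.*

First, under this hypothesis we can list $A_v[g]$ for any $g$ valid at $v$, using at most $2|E|+3$ new sets. Indeed, $g$ follows from a nonnegative combination of at most $|E|+1$ defining inequalities. A point violating a partial sum of this combination violates the previous partial sum or the last summand.

There are now three cases.

- If $v$ is a leaf, list $A_v[w^Tx\le\beta]$ and the trivial set $\{w^Tx\le\beta\}$. They cover $A_v$.
- If $v$ adds an $h$-cut $g$, list the sets of its $h$ premises and then $A_v[g]$. Continue at the child.
- If $v$ branches, apply induction to the light child $u$. This lists $A_u=A_v[g]$, where $g$ is the inequality of the other child. Continue at that child.

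In the last two cases the child at which we continue satisfies the hypothesis and has the same set $A_v$. Each node contributes at most $h(2|E|+3)+2$ sets, so the total is at most $2^{3h}$. □

### 3.2 Scans and the proof of Lemma 3.3

Both remaining lemmas use the following step. Fix a distribution, a set $F\subseteq E$ and a threshold $\eta\ge\theta$. Build a sequence $T_1,T_2,\dots$, where each $T_i$ consists of $t$ edges from a single $E_j\setminus F$ and

$$\Pr[T_i\subseteq x\mid\text{none of }T_1,\dots,T_{i-1}\text{ is contained in }x]>\eta.$$

Stop when no such set exists, when the condition has probability zero, or after $M$ sets. A *scan outside $F$* finds the first $T_i$ contained in $x$. It has at most $M+1$ outcomes, of three types.

- It *hits* $T_i$.
- It *overflows*: there is no hit, and the sequence has length $M$. This has probability at most $(1-\theta)^M\le e^{-h}$.
- It is *clean*: there is no hit, and the sequence is shorter. The distribution conditioned on this outcome is $\eta$-spread outside $F$.

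Each player announces the first of its own sets contained in $x$, if any, so a scan costs $k\lceil\log(M+1)\rceil$ bits. We always condition on the outcome only.

Under a $D$-dense distribution, any $m$ fixed disjoint sets of this form all lie in $x$ with probability at most

$$2^D(1-\epsilon)^{mt/k}\le2^{D-3m}(M+1)^{-2m}.\tag{2}$$

This is because one player owns at least $m/k$ of them; the inequality is (1).

**Proof of Lemma 3.3:** Let $m=h^4$. The players first announce their partial sums in the integer inequalities defining $X$. This takes at most $kh(2h+2)\le4h^3$ bits. They then start from $Z=O=\emptyset$ and repeat the following.

1. If some cycle $K$ disjoint from $O$ has at most $\ell$ edges outside $Z$, they find the first edge of $K\setminus Z$ missing from $x$. If there is none, they name $K$ and stop. Otherwise they add that edge to $O$.
2. If there is no such cycle, they scan outside $Z$ with threshold $\theta$, using $\nu$ conditioned on the history. A hit is added to $Z$. They stop after a clean scan, an overflow, or the $m$th hit.

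Here the *history* consists of the announced sums and the outcomes of these steps. Always $Z\subseteq x$, $O\cap x=\emptyset$ and $|Z|\le mt\le h^7$. In particular, a named cycle lies in $x$.

Fewer than $m$ edges enter $O$. Otherwise consider the first $m$ cycles that contribute an edge. Each contains its own edge and none of the earlier ones, so they are linearly independent. Their union has at most $m(t+\ell)\le h^{16}$ edges. Sparsity then gives $m\le m(t+\ell)/L<m$, a contradiction.

So there are at most $2m$ steps. Each has at most $M+1$ outcomes and costs at most $k\lceil\log(M+1)\rceil$ bits. The total cost is at most $h^6$, and the number of complete histories is at most $\Lambda=2^{4h^3}(M+1)^{2m}$.

By (2), the histories with $m$ hits have total probability at most $2^{4h^3+h^2-3m}\le2^{-m}$. Overflows have total probability at most $me^{-h}$. Histories of probability below $1/(10\Lambda)$ contribute at most $\frac1{10}$. It remains to rule out a history of probability at least $1/(10\Lambda)$ that ends in a clean scan.

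Suppose there is one, and let $\nu'$ be $\nu$ conditioned on it. Then $(Z,O)$ is safe, and $\nu'$ is $\theta$-spread outside $Z$. Also $\nu'$ is $(h^2+\log(10\Lambda))$-dense.

Write the real inequality defining $X$ as $\sum_jf_j(x_j)>b$. Let $q_j$ be the largest value with $\Pr_{\nu'}[f_j\ge q_j]\ge\frac1{2k}$. Then $\Pr_{\nu'}[f_j>q_j]<\frac1{2k}$, so some point in the support of $\nu'$ has $f_j\le q_j$ for all $j$. That point lies in $X$, and hence $\sum_jq_j>b$.

Let $\lambda_j$ be $\nu'_j$ conditioned on $f_j\ge q_j$, and let $\lambda=\prod_j\lambda_j$. Every point in its support satisfies the real inequality, has the announced partial sums, lies in $U$, and is disjoint from $O$. So $\lambda$ is supported on $X\cap U$. Since $\lambda_j\le2k\nu'_j$, it is $2k\theta$-spread outside $Z$. It is $h^5$-dense because $h^2+\log(20k\Lambda)\le h^5$. Thus $\lambda$ is regular, contrary to the hypothesis. □

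### 3.3 Proof of Lemma 3.2

Call $B\subseteq V$ *closed* if it contains every path of at most $\ell$ edges whose two ends lie in $B$. Let $\mathrm{cl}(A)$ be the smallest closed set containing $A$, and let $E(B)$ be the set of edges with both ends in $B$.

**Lemma 3.5** *If $2\ell|A|\le h^{16}$, then $|\mathrm{cl}(A)|\le2\ell|A|$. If $B$ is closed, every cycle not contained in $E(B)$ contains a path of $\ell$ edges outside $E(B)$.*

**Proof:** Start with the nonempty vertex set $A$ and no edges. While the vertex set is not closed, add a path of at most $\ell$ edges whose ends are old and whose interior is nonempty and new. Each addition raises the number of edges minus the number of vertices by one. After $2|A|$ additions, we would have at most $2\ell|A|$ edges and cycle rank at least $|A|$. This contradicts sparsity, as $L\ge4\ell$. So there are fewer additions, and the size bound follows.

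Now take a cycle with a vertex outside $B$. If it has at least two vertices in $B$, then some segment between consecutive ones has nonempty interior, and so has more than $\ell$ edges. Otherwise none of its edges lies in $E(B)$, and it has more than $2\ell$ edges. □

**Proof of Lemma 3.2:** Let $\lambda$ be regular with safe pair $(Z,O)$, and put $\eta=2k\theta$ and $C=h^8$. We run the given protocol and reveal some extra information for the analysis. Let $B$ be the closure of the endpoints of $Z$ and of all hits from completed rounds. We maintain that the conditional distribution is a product and is $\eta$-spread outside $E(B)$. This holds initially.

In each round the next speaker writes one bit. We then scan with threshold $\eta$, outside $E(B)$ and the hits of this round, until a scan is clean. The other players' marginals are unchanged and spread, so these scans involve only the speaker. The distribution therefore remains a product. Updating $B$ restores the invariant.

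Abort at an overflow or at the $C$th hit. There are then at most $2C$ scans, and at most $2^C(M+1)^{2C}$ complete histories. The hits are disjoint, so by (2) the probability of aborting is at most

$$2^{C+h^5-3C}+2Ce^{-h}<\tfrac18.$$

Until we abort, $B$ is the closure of at most $2(h^7+Ct)\le4h^{11}$ vertices. Lemma 3.5 gives $|B|\le h^{16}$.

We next show that $x\cap E(B)$ is likely to be acyclic throughout.

*The initial set.* A cycle in $x\cap E(B)$ avoids $O$, so it contains a path with exactly $kt$ edges outside $Z$. Two vertices are joined by at most one such path avoiding $O$. Otherwise the union of two of them would contain a cycle violating safety. So there are at most $|B|^2$ such paths within $B$. On each, some player owns $t$ edges outside $Z$. The probability of a cycle is therefore at most $h^{32}\eta$.

*One round.* Suppose $B$ grows to $B'$. By Lemma 3.5, a new cycle contains a path of $\ell$ edges in $E(B')\setminus E(B)$. Since the girth exceeds $2\ell$, there are at most $|B'|^2$ such paths. The speaker's edges form a matching, so at least $\ell/2=kt$ edges of each path belong to other players, and one of these players owns $t$ of them. Condition on the history at the end of the round, which determines $B'$. That player's marginal is the same as before the round, so the path lies in $x$ with probability at most $\eta$. Hence a new cycle appears with probability at most $h^{32}\eta$.

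Finally, consider the named cycle. If it is not contained in $E(B)$, it has $\ell$ edges outside $E(B)$, so it lies in $x$ with conditional probability at most $\eta$. Altogether, the protocol succeeds with probability at most

$$\tfrac18+(C+1)h^{32}\eta+\eta<\tfrac14.\qquad\square$$

## 4 Integrality Gaps for Max-Cut

The integer points of the program in Figure 2 are the bipartite subgraphs of $G$. It is a cycle relaxation.

$$
\begin{array}{lll}
\max & x(E) & \\
\text{s.t.} & x(K)\le|K|-1 & \forall\text{ odd cycles }K\\
& 0\le x_e\le1 & \forall e\in E
\end{array}
$$

Figure 2: The odd-cycle relaxation of Max-Cut

We need the following standard construction (compare [1, 7]).

**Lemma 4.1** *For every $0<\delta<1$ and every sufficiently large $d$, there are constants $k$ and $0<c\le1$ such that for all large $n$ some graph on $n$ vertices has the following properties. Its edges split into $k$ matchings, it is $(c\log n,\sqrt n)$-sparse, $|E|\ge dn/4$, and every cut has at most $(\frac12+\delta)|E|$ edges.*

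**Proof:** Sample $G(n,d/n)$. For $d$ large, Chernoff and union bounds show that with probability $1-o(1)$ it has at least $(\frac12-\frac\delta{10})dn$ edges, and every cut has at most $(\frac14+\frac\delta{10})dn$ edges.

Let $g=\log n/(6\log(4d))$. For $v\le\sqrt n$ and $j\ge v/g$, the expected number of subgraphs with $v$ vertices and $v+j$ edges is at most

$$\Big(\frac{en}v\Big)^v\Big(\frac{edv}{2n}\Big)^{v+j}\le(4d)^vn^{-j/3}\le n^{-j/6}.$$

Summing over $j\ge1$ and $v\le jg$ gives $o(1)$. So with probability $1-o(1)$, every subgraph on $v\le\sqrt n$ vertices has fewer than $v+v/g$ edges.

The expected number of cycles of length at most $g$ is $O(n^{1/6})$. The expected number of edges at vertices of degree more than $\Delta$ is at most $n(d^2+d)/\Delta$. Take $\Delta=\lceil100(d+1)/\delta\rceil$. Delete these edges, and one edge from each short cycle. With positive probability, the events above hold and at most $\delta dn/10$ edges are deleted.

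The bounds on $|E|$ and on cuts follow, and Vizing's theorem gives $k=\Delta+1$ matchings. A connected subgraph with $m\le\sqrt n$ edges that contains a cycle has $m>g$ edges and at most $m$ vertices. Its cycle rank is therefore at most $m/g+1\le2m/g$. Summing over components shows that the graph is $(g/2,\sqrt n)$-sparse. □

**Proof of Theorem 1.1:** We may assume $\epsilon<1$. Take the graph of Lemma 4.1 with $\delta=\epsilon/2$. Choose $\gamma<1/32$ with $10^4k^2\gamma/\epsilon\le c$. For large $n$, Theorem 3.1 applies with $\epsilon/5$ in place of $\epsilon$, with $w=\mathbf1$ and with $\beta=(1-\epsilon)|E|$. □

By Theorem 3.1, the bound persists if we add any inequalities in at most $h$ variables that hold for all bipartite subgraphs.

It also persists if we keep only the odd cycles of length at most $2R+1$, where $R=1+\lceil\log_{1+\delta}|E|\rceil$. There are polynomially many of these, since the degree is bounded. The integer optimum of this subsystem is still at most $(\frac12+\epsilon)|E|$. To see this, take a feasible integer $x$ and grow a ball in it from a non-isolated vertex. At some radius at most $R$, the edges leaving the ball number at most $\delta$ times those inside it. The ball induces a bipartite graph. Delete the leaving edges, set the ball aside, and repeat. This makes $x$ bipartite at the cost of at most $\delta|E|$ edges.

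## 5 Other Results

### 5.1 Integrality Gaps for Unique Games

A unique game places a permutation of $q$ labels on each edge of $G$. Its cycle relaxation has a variable $0\le x_e\le1$ for each edge. It has the constraint $x(F)\le|F|-1$ for every edge set $F$ that no labeling satisfies completely. Forests are satisfiable, so every such $F$ contains a cycle.

**Proof of Theorem 1.3:** Take the graph of Lemma 4.1 with $d>4\epsilon^{-2}\ln q$, and choose the permutations independently at random. A fixed labeling satisfies more than $(\frac1q+\epsilon)|E|$ edges with probability at most $e^{-2\epsilon^2|E|}<q^{-n}$. So some choice has value at most $\frac1q+\epsilon$. Apply Theorem 3.1 as in Section 4. □

### 5.2 Integrality Gaps for Multicut and Sparsest Cut

Let $H$ be a graph with terminal pairs $(s_i,t_i)$, $i\in J$. In Figure 3, $z_e$ indicates that the edge $e$ is removed, and $y_i$ that the pair $i$ is separated. To certify sparsity at least $\phi$ is to derive $z(E)\ge\phi\sum_iy_i$. The multicut relaxation is the face $y=\mathbf1$, with objective $z(E)$.

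$$
\begin{array}{ll}
z(P)\ge y_i & \forall i\in J,\ \forall\ s_i\text{-}t_i\text{ paths }P\\
0\le z_e\le1,\quad 0\le y_i\le1 & \forall e\in E,\ i\in J
\end{array}
$$

Figure 3: The path relaxation of Sparsest Cut

**Proof of Theorem 1.4:** Take $G$ from Lemma 4.1 with $\delta=\frac12$ and a constant $d\ge100$. Form $H$ by splitting each vertex $v$ into a terminal pair $s_v,t_v$, and attaching each end of each edge to a random one of the two copies. An $s_v$-$t_v$ path is a closed trail in $G$, so it contains a cycle. With $x=\mathbf1-z$, the multicut relaxation for any set of these pairs is thus a cycle relaxation of $G$.

*The multicut optimum.* Fix $W\subseteq V(H)$ that separates pairs whose degrees in $G$ sum to at least $|E|$. At least $|E|/2$ edges touch these pairs, and each crosses $W$ independently with probability $\frac12$. So fewer than $|E|/8$ edges cross $W$ with probability at most $e^{-|E|/16}<4^{-n}$. Fix $H$ for which this happens for no such $W$.

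Given a multicut, put each remaining component into $W$ with probability $\frac12$. The separated pairs have expected total degree $|E|$. Hence every multicut has at least $|E|/8>3n$ edges.

*The sparsest cut instance.* Start with $J=V$. While some cut has fewer edges than the number of pairs of $J$ it separates, remove those pairs from $J$. The cuts used have at most $n$ edges in total. Together with the edges at $s_v$ for $v$ in the final $J$, they form a multicut. So $n+k|J|\ge3n$, that is, $|J|\ge2n/k$. The instance with demands $J$ has sparsity at least 1.

*Part (a).* Let $L=c\log n$ and $\epsilon=1000k^2(\log h)/L$. For small $\gamma$ and large $n$, Theorem 3.1 applies. So a multicut bound with an $h$-proof of size at most $2^h$ is at most $4\epsilon|E|$.

Setting $y=\mathbf1$ in an $h$-proof of sparsity $\phi$ gives an $h$-proof of $z(E)\ge\phi|J|$ of the same size. Hence $\phi\le4\epsilon|E|/|J|=O(\epsilon)$. Both gaps are $\Omega(1/\epsilon)$.

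*Part (b).* We use the scaling argument of [31]. Let $N=\sqrt n$. We claim that for $r\le N/L$, the box $[0,1-\frac1L-\frac rN]^E$ in the variables $x$ survives $r$ rounds on the multicut relaxation. For $r=0$ this holds because the girth is at least $L$.

Let $a^Tx\le b$ be a cut of round $r$, and let $F=\{e:a_e>0\}$. Suppose first that $|F|\le N$. Every $F'\subseteq F$ contains a forest with at least $(1-\frac1L)|F'|$ edges. So the greedy algorithm finds a forest in $F$ of weight at least $(1-\frac1L)a(F)$. Forests are feasible integer points, so the cut holds on the box. If instead $|F|>N$, then shrinking the box by $1/N$ lowers the maximum of $a^Tx$ by more than one, and again the cut holds.

Thus $z=\frac2L\mathbf1$ survives $N/L\ge\sqrt n/\log n$ rounds. Cuts for the sparsest cut relaxation restrict to cuts for its face $y=\mathbf1$, so this point, with $y=\mathbf1$, survives there too. Both gaps are $\Omega(L)$. □

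## 6 Open Problems

Our method needs violated constraints to be hard to find by random sampling. This fails for the vertex-variable programs of [31] and for the full cycle relaxation of the cut polytope [2]. Do their gaps also survive exponentially many cuts? Vertex cover is the most interesting case. We also leave open whether the bound on branching coefficients can be removed, and whether the sparsest cut gap remains $\Omega(\log n)$ after polynomially many cuts. Finally, Theorem 1.2 raises the question of whether polynomially many cuts on the metric polytope can ever beat the semidefinite bound in the worst case.
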